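\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hl}{\mathcal{HL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exponential Separations in Locally Private Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Locally private learning is equivalent to statistical query (SQ) learning when each user speaks once. Joseph, Mao, and Roth asked what can be learned when users may speak repeatedly. We show that the answer depends on whether the learner must be \emph{proper}. We 1) construct concept classes that a fully interactive locally private protocol learns from $O(m)$ samples, agnostically and under every distribution, while sequentially interactive protocols and SQ algorithms have complexity $2^{\Omega(m)}$ even on noiseless data, and 2) prove that for proper learning, and for every stochastic optimization problem with bounded loss, the three models are polynomially equivalent. The equivalence has no dependence on the size of the domain, the size of the class, or the number of rounds.
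\end{abstract}

\section{Introduction}
\emph{Differential privacy}~\cite{DMNS06} limits how much the output of a computation can depend on one person's data. In its \emph{local} form nobody collects the data. Each of $n$ users keeps one record, and everything the users say must be private. A local protocol is \emph{sequentially interactive}~\cite{DJW13} if every user sends one message, which may depend on earlier messages. It is \emph{fully interactive} if the analyst may return to a user any number of times.

The basic theorem about learning in this model is due to Kasiviswanathan, Lee, Nissim, Raskhodnikova, and Smith~\cite{KLNRS11}: local learning is polynomially equivalent to learning from statistical queries~\cite{K98}. That theorem counts messages. It therefore describes the number of users only for protocols in which users do not say much. Joseph, Mao, and Roth~\cite{JMR19} showed that this restriction matters, by exhibiting a search problem for which full interactivity saves exponentially many users. Their data distributions are supported on two points, and their problem is not a learning problem. They left open the power of fully interactive \emph{learning}, and in particular whether statistical queries still capture it.

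\subsection{Our Contributions}
First, we show that statistical queries do not capture it.

\begin{theorem}[Informal version of Theorems~\ref{thm:lb} and~\ref{thm:ub}]
\label{thm:intro1}
For every large $m$ there is a concept class $\C_m$ of VC dimension at most $2$ such that the following holds for $\eps\le1$. A fully interactive $\eps$-locally private protocol agnostically learns $\C_m$ to excess error $\alpha$, under every distribution, from $m\cdot\poly(1/\alpha)/\eps^2$ samples. However, reaching error $1/4$ on noiseless data takes $\Omega(2^{m/2})$ samples for sequentially interactive $\eps$-locally private protocols, and takes $2^{\Omega(m)}$ queries or tolerance $2^{-\Omega(m)}$ for SQ algorithms.
\end{theorem}

The usual way to turn a hard task into a learning problem is to let the solution of the task unlock a parity function~\cite{KLNRS11}. This fails for distribution-free learning, because the distribution can omit the examples that carry the task~\cite{DF19}. Agnostic learning is harder still, since the distribution can also supply false versions of the task. Our concepts live on the lines of a finite geometry. Every distribution on a line is either nearly a point mass or contains both halves of a communication problem whose answer is the parity. Lines can be isolated from the rest of the data by hashing, and a regularity argument shows that the geometry gives a sequential learner no other help.

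The learner in Theorem~\ref{thm:intro1} is improper: its hypotheses lie outside $\C_m$. Our second result shows that this is unavoidable.

\begin{theorem}[Informal version of Theorem~\ref{thm:opt} and Corollary~\ref{cor:proper}]
Fix any bounded loss function. If a fully interactive $\eps$-locally private protocol with $n$ users achieves excess risk $\alpha$ under every distribution, then a sequentially interactive one with $O(n+\eps^2n^2)$ users achieves excess risk $O(\alpha)$. Moreover, in both the agnostic and the realizable setting, a family of classes is properly learnable by fully interactive protocols from polynomially many samples if and only if it is properly learnable with polynomial SQ complexity.
\end{theorem}

Together, these theorems decide whether local learning equals SQ learning in each of the four standard distribution-free settings:
\begin{center}
\begin{tabular}{l|cc}
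 & realizable & agnostic\\\hline
proper & polynomially equivalent & polynomially equivalent\\
improper & exponentially separated & exponentially separated
\end{tabular}
\end{center}

All of our results concern sample and query complexity, and none of the protocols is computationally efficient. As in~\cite{JMR19}, the separation uses very long records. Their length is a tower of exponentials of constant height in $m$, so the gap is exponential in the number of users and not in the record length.

\subsection{Related Work}
Joseph, Mao, Neel, and Roth~\cite{JMNR19} gave the first, polynomial, separation between sequential and full interactivity. They also simulated fully interactive protocols sequentially, with an overhead given by a parameter called compositionality. That parameter is not bounded in terms of $n$, and our simulation does not depend on it. The exponential separation of~\cite{JMR19} uses the hidden layers problem of Braverman~\cite{B13} and the lower bound of Ganor, Kol, and Raz~\cite{GKR16}. We use the same lower bound, and our decoder is a small modification of the protocol in~\cite{JMR19}. Separations and characterizations for \emph{noninteractive} local learning appear in~\cite{KLNRS11,DF19,ENP22}.

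Our construction needs a communication problem with a unique answer. Storing shares of an answer at the valid leaves of a tree is an idea of Ganor, Kol, and Raz~\cite{GKR15} and Rao and Sinha~\cite{RS18}. Their upper bounds concern internal information under a fixed distribution, which does not give local privacy. We therefore prove a reduction from the search problem. It combines a Shearer-type argument as in~\cite{RS18} (see also~\cite{ABB16}), noisy influences~\cite{O14}, and the sampling method of Braverman and Rao~\cite{BR11}. The passage to a concept class uses cylinder intersections~\cite{BNS92} and weak regularity~\cite{FK99}. Feldman~\cite{F17} earlier used lines in a finite plane to obtain an SQ-hard class of VC dimension $2$.

Feldman~\cite{F17} also showed how to solve a statistical problem by maintaining a reference distribution and querying until the reference can stand in for the truth. His bounds include a KL radius, which can be as large as the record length. We follow the same plan but measure information about a good \emph{solution}, in the spirit of Russo and Van Roy~\cite{RV16}. Our decomposition of a protocol into single-user experiments is a KL analogue of a Hellinger inequality from~\cite{BGMNW16}, whose methods were applied to local privacy in~\cite{DR19,JMNR19}.

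\subsection{Organization}
Section~\ref{sec:prelims} fixes the models. Section~\ref{sec:red1} turns hidden layers into a problem with a unique answer, and Section~\ref{sec:sep} uses that problem to separate the learning models. Section~\ref{sec:red2} gives a reduction from full to sequential interactivity, which Section~\ref{sec:proper} applies to optimization and proper learning.

\section{Preliminaries}
\label{sec:prelims}
Data universes and the transcript spaces of local protocols are finite. Entropy, mutual information, and KL divergence are in nats. We write $\TV$ for total variation distance and use Pinsker's inequality, $\TV\le\sqrt{\KL/2}$.

\subsection{Two-party Setting}
Alice and Bob each hold an input and may use public and private coins. The \emph{cost} of a protocol is the largest number of bits it ever exchanges. Its transcript consists of these bits and the public coins. A player's output may depend on the transcript and on that player's own input and coins. In a deterministic protocol of cost $C$ there are at most $2^C$ transcripts, and the inputs producing any one of them form a rectangle.

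\subsection{Differential Privacy}
An \emph{$\eps$-randomizer} is a randomized map $R$ on a data universe $\X$ with $\Pr[R(x)=o]\le e^\eps\Pr[R(x')=o]$ for all $x,x',o$. We write $R(D)$ for its output distribution on input $x\sim D$. An example is \emph{$\eps$-randomized response}, which reports a bit correctly with probability $e^\eps/(e^\eps+1)$.

\begin{definition}
In a \emph{fully interactive} protocol, an analyst repeatedly selects one of $n$ users, who publishes a randomized function of their datum. The user and the function are chosen from the transcript so far and public coins. The protocol is \emph{$\eps$-locally private} if changing one user's datum changes the probability of every transcript by a factor of at most $e^\eps$. It is \emph{sequentially interactive} if each user is selected at most once, and so applies a single $\eps$-randomizer.
\end{definition}

The data are drawn independently from an unknown distribution $D$, the sample complexity is $n$, and the output is computed from the transcript. Grouping the messages by speaker shows that the probability of a transcript $\pi$ has the form
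\begin{equation}
\label{eq:product}
\Pr[\pi\mid x_1,\dots,x_n]=q_0(\pi)\prod_{i=1}^nq_i(\pi,x_i).
\end{equation}

\subsection{Learning Setting}
A \emph{concept class} $\C$ is a set of functions $\Z\to\{0,1\}$. Each datum is an example $(z,\ell)\in\Z\times\{0,1\}$, and $\err_D(h)=\Pr_{(z,\ell)\sim D}[h(z)\ne\ell]$.

\begin{definition}
An \emph{agnostic $(\alpha,\beta)$-learner} outputs, for every $D$ and with probability at least $1-\beta$, a hypothesis $h$ with $\err_D(h)\le\min_{c\in\C}\err_D(c)+\alpha$. A \emph{realizable} learner need only do so when the minimum is $0$. A learner is \emph{proper} if it always outputs a member of $\C$.
\end{definition}

An \emph{SQ algorithm} with tolerance $\tau$ adaptively chooses functions $\phi:\X\to[0,1]$ and receives arbitrary values within $\tau$ of $\E_D\phi$. A \emph{one-bit protocol} is a sequentially interactive protocol in which every message is one bit and no privacy is required. The following simulations are standard~\cite{KLNRS11,BS15}. Their proofs are recalled in Appendix~\ref{app:sim}.

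\begin{lemma}
\label{lem:sim}
Let $0<\beta<1$.
\begin{enumerate}
\item[(a)] A sequentially interactive $\eps$-locally private protocol with $n$ users can be simulated within distance $\beta$ by a one-bit protocol with $\lceil e^\eps n/\beta\rceil$ users.
\item[(b)] With probability $1-\beta$, a one-bit protocol with $O(q\log(2q/\beta)/\tau^2)$ users correctly answers $q$ adaptive statistical queries of tolerance $\tau$. For $\eps\le1$, so does a sequentially interactive $\eps$-locally private protocol with $O(1/\eps^2)$ times as many users.
\item[(c)] A one-bit protocol with $n$ users can be simulated within distance $\beta$ by $n$ statistical queries of tolerance $\beta/n$.
\end{enumerate}
\end{lemma}

\section{First Reduction: From Search to Decoding}
\label{sec:red1}
In this section we split a string $\theta\in\{0,1\}^m$ between Alice and Bob. A short conversation will reveal almost nothing about $\theta$, yet a small group of fully interactive private users will be able to recover it.

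\subsection{Encoding a String in Hidden Layers}
The hidden layers problem $\hl(k)$ is played on a complete $2^{4k}$-ary tree of depth $2^{rs}$, where $s=2^{8k}$ and $r=2^s$. Let $V$ be its set of leaves. Alice's input $x$ names an even layer and picks one child of each vertex in that layer. Bob's input $y$ does the same for an odd layer. Let $S(x,y)\ne\emptyset$ be the set of leaves whose path from the root follows the picked child in both layers.

\begin{lemma}[Theorem 1 in~\cite{GKR16}]
\label{lem:gkr}
For every large enough $k$ there is a distribution $\mu$ on inputs $(x,y)$ such that, in every protocol of cost at most $2^k$, the probability that Alice and Bob output the same leaf and that it lies in $S(x,y)$ is at most $2^{-k}$.
\end{lemma}

We add tables $F,G:V\to\mathbb Z_4^m$ to the inputs. For $\theta\in\{0,1\}^m$ let $\mathrm{Box}(\theta)=2\theta+\{0,1\}^m$. These boxes partition $\mathbb Z_4^m$.

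\begin{definition}
An \emph{Alice share} is a pair $(x,F)$ and a \emph{Bob share} is a pair $(y,G)$. The two shares \emph{encode} $\theta$ if $F(v)+G(v)\in\mathrm{Box}(\theta)$ for all $v\in S(x,y)$. Under $\nu_\theta$, we draw $(x,y)\sim\mu$ and then draw $(F,G)$ uniformly subject to encoding $\theta$. Under $\nu_\emptyset$, we draw $(x,y)\sim\mu$ and draw $F,G$ uniformly and independently.
\end{definition}

\subsection{Two-party Lower Bound}
\begin{theorem}
\label{thm:hide}
Let $k$ be large enough, let $k\le C\le2^{k-3}$, and let $\theta\in\{0,1\}^m$. For every protocol of cost at most $C$, the transcript distributions under $\nu_\theta$ and $\nu_\emptyset$ are within distance $3\sqrt{C/2^k}$.
\end{theorem}

An entropy argument shows that, if a protocol notices the encoding, then one player can guess a leaf of $S(x,y)$. This does not contradict Lemma~\ref{lem:gkr}, which requires both players to name the leaf, and names are too long to send. We therefore show that only leaves of comparable importance to the two players matter. Such leaves can be sent cheaply.

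\begin{proof}
By making all coins public and fixing them, we may assume that the protocol is deterministic. On $(x,y)$, the tables producing transcript $\pi$ form a rectangle $A_{x,\pi}\times B_{y,\pi}$. For $T\subseteq V$, let $P_T$ be the transcript distribution on $(x,y)$ when $(F,G)$ is uniform subject to $F(v)+G(v)\in\mathrm{Box}(\theta)$ for $v\in T$. Writing $S=S(x,y)$, it suffices to bound $\E_\mu\TV(P_\emptyset,P_S)$.

Order the leaves. For $F$ uniform in $A_{x,\pi}$, put
\[
e_v=\ln4^m-H\big(F(v)\mid (F(v'))_{v'<v}\big)\ge0.
\]
By the chain rule, $\sum_ve_v=\ln(1/d_A)$, where $d_A$ is the density of $A_{x,\pi}$. Let $p_{x,\pi}$ be the distribution on $V$ proportional to $(e_v)$, or any distribution if $d_A\in\{0,1\}$. Define $d_B$ and $p_{y,\pi}$ for Bob in the same way.

\begin{claim}
\label{cl:entropy}
For any choice of sets $T=T(x,y)$, let $\eta_A=\E\,p_{x,\pi}(T)$ and $\eta_B=\E\,p_{y,\pi}(T)$, with expectations under $\nu_\emptyset$. Then $\E_\mu\TV(P_\emptyset,P_T)\le\sqrt{C\eta_A/2}+\sqrt{C\eta_B/2}$.
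\end{claim}
\begin{proof}
Fix $x,y,\pi$ with $P_\emptyset(\pi)=d_Ad_B>0$. Let $\varphi$ be the density, relative to uniform, of $F|_T$ for $F$ uniform in $A_{x,\pi}$. Define $\psi$ for $G|_T$ likewise. In the experiment defining $P_T$, each of $F|_T$ and $G|_T$ is uniform, and all other entries are independent and uniform. Since $\varphi\psi\ge1-(1-\varphi)_+-(1-\psi)_+$,
\[
\frac{P_T(\pi)}{P_\emptyset(\pi)}=\E\big[\varphi(F|_T)\psi(G|_T)\big]\ge1-\E(1-\varphi)_+-\E(1-\psi)_+.
\]
Here $\E(1-\varphi)_+$ is the distance from uniform of the distribution with density $\varphi$. Conditioning reduces entropy, so the KL divergence of that distribution from uniform is at most $\sum_{v\in T}e_v=p_{x,\pi}(T)\ln(1/d_A)$. Pinsker's inequality gives
\[
\E(1-\varphi)_+\le\sqrt{p_{x,\pi}(T)\ln(1/d_A)/2}.
\]
Now $\TV(P_\emptyset,P_T)=\E_{\pi\sim P_\emptyset}(1-P_T(\pi)/P_\emptyset(\pi))_+$, and $\E_{\pi\sim P_\emptyset}\ln(1/d_A)\le H(P_\emptyset)\le C$. The claim follows from Cauchy--Schwarz and the symmetric bound for Bob.
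\end{proof}

To choose $T$, expand the indicator of $A_{x,\pi}$ in the characters of $(\mathbb Z_4^m)^V$. The coefficients $\hat A_{x,\pi}(\omega)$ are indexed by maps $\omega:V\to\mathbb Z_4^m$. Let $|\omega|$ be the size of the support of $\omega$, and define Alice's \emph{weight} on $v$ by
\[
a_v=\sum_\pi\Big(p_{x,\pi}(v)+\sum_{\omega:\,\omega(v)\ne0}2^{-|\omega|/2}\,|\hat A_{x,\pi}(\omega)|^2\Big).
\]
This depends only on $x$. Parseval's identity and $j2^{-j/2}\le2$ give $\sum_va_v\le3\cdot2^C$. Define Bob's weights $b_v$ symmetrically. With $M=2^{4C}$, set
\[
T=\{v\in S:\ a_v\le Mb_v\text{ and }b_v\le Ma_v\}.
\]

\begin{claim}
\label{cl:fourier}
For all $(x,y)$, $\TV(P_S,P_T)\le3\cdot2^{-C}$.
\end{claim}
\begin{proof}
For $\sigma\in\mathbb Z_4^m$, let $\lambda(\sigma)$ be the mean of the character indexed by $\sigma$ over $\mathrm{Box}(\theta)$. If $\sigma\ne0$, then $|\lambda(\sigma)|=\prod_j|1+\mathrm i^{\sigma_j}|/2\le2^{-1/2}$. At a constrained leaf, $F(v)$ is uniform and independent of $F(v)+G(v)$. The product of character $\sigma$ at $F(v)$ and character $\sigma'$ at $G(v)$ therefore has mean $\one[\sigma=\sigma']\lambda(\sigma)$. At an unconstrained leaf the mean is $\one[\sigma=\sigma'=0]$. So for every $T'\subseteq V$,
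\[
P_{T'}(\pi)=\sum_{\omega:\ \mathrm{supp}\,\omega\subseteq T'}\hat A_{x,\pi}(\omega)\hat B_{y,\pi}(\omega)\prod_{v\in\mathrm{supp}\,\omega}\lambda(\omega(v)).
\]
Each term that appears for $S$ but not for $T$ has $\omega(v)\ne0$ for some $v\in S\setminus T$. Applying Cauchy--Schwarz over $(\pi,\omega)$ for each such $v$,
\[
\sum_\pi|P_S(\pi)-P_T(\pi)|\le\sum_{v\in S\setminus T}\sqrt{a_vb_v}\le\sum_v\frac{a_v+b_v}{\sqrt M}\le6\cdot2^{-C}.\qedhere
\]
\end{proof}

\begin{claim}
\label{cl:send}
For this choice of $T$, $\eta_A,\eta_B\le4\cdot2^{-k}$.
\end{claim}
\begin{proof}
We build a protocol for $\hl(k)$. The players privately draw uniform tables and run the given protocol, obtaining $\pi$. Public coins supply $|V|$ independent uniform pairs $(v_j,r_j)\in V\times[0,1]$. Alice outputs the first $v_j$ with $r_j<p_{x,\pi}(v_j)$, if there is one. She thus selects each leaf $v$ with probability
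\[
\big(1-(1-1/|V|)^{|V|}\big)\,p_{x,\pi}(v)\ge p_{x,\pi}(v)/2.
\]
She sends a public random hash of her leaf, of length $6C+2$. Bob lists the $v_j$ with $r_j<Mb_{v_j}$ and outputs a listed leaf with that hash.

If Alice's leaf $v$ is in $T$, then $p_{x,\pi}(v)\le a_v\le Mb_v$, so $v$ is on Bob's list. The list has expected size at most $3M2^C$, so another listed leaf has the same hash with probability at most $2^{-C}$. The protocol has cost $7C+2\le2^k$ and succeeds with probability at least $\eta_A/2-2^{-C}$. Lemma~\ref{lem:gkr} and $C\ge k$ give the bound on $\eta_A$. The bound on $\eta_B$ is symmetric.
\end{proof}

By the three claims, $\E_\mu\TV(P_\emptyset,P_S)\le2\sqrt{2C/2^k}+3\cdot2^{-C}\le3\sqrt{C/2^k}$ for large $k$.
\end{proof}

\subsection{Fully Interactive Decoder}
We next adapt the tree walk of~\cite{JMR19} so that it reads the tables and tolerates some false shares.

\begin{lemma}
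\label{lem:decode}
Let $m\le k$ and $0<\eps,\kappa\le1$. Suppose each datum determines an Alice share, a Bob share, or no share. There is a fully interactive $\eps$-locally private protocol \textsc{Decode} with $n=O(k/(\kappa\eps)^2)$ users and the following guarantee. If two shares encoding $\theta$ each have probability at least $\kappa$, and all other shares together have probability at most $\kappa/2$, then it outputs $\theta$ with probability at least $0.99$.
\end{lemma}
\begin{proof}
In a \emph{vote}, each user supports at most one option. For every option, every user reports by $(\eps/4)$-randomized response whether they support it. The option with the most positive reports wins.

\textsc{Decode} walks from the root to a leaf, holding a vote among the children of each vertex it visits. A user whose share names the current layer supports the child picked by that share. Everyone else supports nothing. At the final leaf $v$ there are two votes over $\mathbb Z_4^m$. In the first, holders of Alice shares support their value $F(v)$. In the second, holders of Bob shares support their value $G(v)$. The output is the index of the box containing the sum of the two winners. The same $n$ users take part in every vote.

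Along any fixed transcript, any datum supports at most two options in total. Changing a datum thus changes at most four of the bits given to randomized response. This proves $\eps$-local privacy on all inputs.

For accuracy, Hoeffding's inequality shows that with probability $0.995$ each true share has at least $0.9\kappa n$ holders and the other shares have at most $0.6\kappa n$ holders in total. Fix such data. Only four votes matter: those at the two layers named by the true shares, and the last two. In each of them, whatever happened earlier, the correct option leads every other option by at least $0.3\kappa n$ supporters. Its expected lead in reports is $\Omega(\kappa\eps n)$. The noise is fresh, so a given wrong option wins with probability $\exp(-\Omega(\kappa^2\eps^2n))$. A union bound over at most $4\cdot2^{4k}$ options shows that all four votes are correct with probability $0.995$. In that case $v\in S(x,y)$ and the output is $\theta$.
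\end{proof}

\section{Separating Sequential and Full Interactivity for Learning}
\label{sec:sep}
Throughout this section, $m$ is large, $k=5m$, and $U=\mathbb F_2^m$. We first hide a parity on $U$ behind many pairs of shares (Section~\ref{sec:view}). We then build the concept class (Section~\ref{sec:class}) and prove the two bounds.

\subsection{The View Problem}
\label{sec:view}
An \emph{assignment} $s$ gives an Alice share and a Bob share to each $\rho\in U$. It \emph{encodes} $\theta$ if each of these pairs does. The \emph{view} $s_u$ of $u\in U$ lists, for every $\rho$, the Alice share of $\rho$ if $\ip\rho u=0$ and the Bob share of $\rho$ otherwise. Let $\Gamma_u$ be the set of all such lists.

In the \emph{view problem}, $\theta\in U$ is uniform and the pairs of $s$ are drawn independently from $\nu_\theta$. Each user receives $(u,s_u)$ with label $\ip\theta u$, for an independent uniform $u$. The \emph{advantage} of a hypothesis $h$ is $\adv=1-2\,\err(h)$.

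\begin{lemma}
\label{lem:view}
Every one-bit protocol for the view problem with $n\le2^m-2$ users outputs a hypothesis with $\E[\adv^2]\le7\cdot2^{-m}+n2^{-m/2}$.
\end{lemma}
\begin{proof}
Add two users, each of whom sends $+1$ if the hypothesis is right on their example and $-1$ otherwise. The expected product of these signs is $\E[\adv^2]$.

Fix $\theta$. We switch the pairs of $s$ from $\nu_\theta$ to $\nu_\emptyset$ one at a time, leaving the labels unchanged. Consider the switch at $\rho$. Alice and Bob, holding that pair, can simulate the protocol as follows. They publicly sample all other pairs and the index $u$ of every user. Alice then knows the whole example of each user with $\ip\rho u=0$, and Bob knows the remaining examples. The simulation costs $n+2\le2^m$ bits. By Theorem~\ref{thm:hide}, the switch changes the expected product by at most $6\cdot2^{-2m}$. All $2^m$ switches change it by at most $6\cdot2^{-m}$.

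Now $s$ is independent of $\theta$, and what remains is the usual lower bound for parity. Drop the two extra users, and fix $s$ and all coins. Compare the run with one in which the labels are fair coins, so that the history is independent of $\theta$. Suppose the next user sends $\phi(u,\ell)\in\{0,1\}$ after some history. The probabilities of sending $1$ in the two runs differ by
\[
\Big|\E_u\Big[\tfrac{\phi(u,0)-\phi(u,1)}2\,(-1)^{\ip\theta u}\Big]\Big|.
\]
By Parseval's identity, this averages to at most $2^{-m/2}$ over $\theta$. Coupling the runs until they first differ, the two distributions of $(\theta,\text{transcript})$ are within $n2^{-m/2}$. With random labels the hypothesis is independent of $\theta$, so Parseval's identity gives $\E[\adv^2]=2^{-m}$. Since $0\le\adv^2\le1$, the lemma follows.
\end{proof}

\subsection{The Concept Class $\C_m$}
\label{sec:class}
An agnostic learner cannot easily work with views, because it would have to tell which shares belong together. We therefore replace each view by a point in a geometry where this can be tested by hashing.

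Let $\Sigma$ be an alphabet. A \emph{point} is a pair $(u,p)$ with $u\in U$ and $p\in\Sigma^{U\setminus\{u\}}$. For a word $w\in\Sigma^U$, let $w_{-u}$ be $w$ with coordinate $u$ deleted. The \emph{line} of $w$ is
\[
L_w=\{(u,w_{-u}):u\in U\}.
\]
Any two distinct points of $L_w$ determine $w$. We color points with views, using maps $\gamma_u:\Sigma^{U\setminus\{u\}}\to\Gamma_u$. The \emph{pattern} of $w$ is $(\gamma_u(w_{-u}))_{u\in U}$.

The next lemma says that any bounded amount of behavior by the points of a line can be imitated from their colors and shared randomness. Its proof appears in Appendix~\ref{app:color}.

\begin{lemma}
\label{lem:color}
For every finite set $K$ and $0<\eta<1$, there are an alphabet $\Sigma$ and colorings $\gamma_u$ with the following properties. Every $s\in\prod_u\Gamma_u$ is the pattern of some word. Moreover, for all maps $\sigma_u:\Sigma^{U\setminus\{u\}}\to K$, there is a random tuple of maps $\sigma'_u:\Gamma_u\to K$ such that, for every $s$ and for $w$ uniform among the words with pattern $s$,
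\[
\TV\Big((\sigma_u(w_{-u}))_{u\in U},\ (\sigma'_u(s_u))_{u\in U}\Big)\le\eta .
\]
\end{lemma}

Fix $\Sigma$ and $\gamma_u$ from Lemma~\ref{lem:color}, with $\eta=2^{-m}$ and with $K$ the set of bit strings of length $3\cdot2^{2^m}$. Call $w$ \emph{valid} if its pattern is the tuple of views of an assignment that encodes some $\theta$. Both shares of every $\rho\ne0$ occur among the views, so $\theta=\theta(w)$ is unique.

\begin{definition}
The domain of $\C_m$ is the set of all points. For each valid word $w$, the class contains the concept
\[
c_w(u,p)=\one\big[\,p=w_{-u}\ \text{ and }\ \ip{\theta(w)}u=1\,\big].
\]
\end{definition}

Distinct concepts share at most one positive point, so $\C_m$ has VC dimension at most $2$.

\subsection{Sequentially Interactive Lower Bound for $\C_m$}
\begin{theorem}
\label{thm:lb}
Every sequentially interactive $\eps$-locally private realizable $(1/4,1/3)$-learner for $\C_m$ has $\Omega(e^{-\eps}2^{m/2})$ users. Every realizable $(1/4,1/3)$-learner making $q$ statistical queries of tolerance $\tau$ has $q\log(2q)/\tau^2=\Omega(2^{m/2})$.
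\end{theorem}
\begin{proof}
Draw $\theta$ and $s$ as in the view problem, and draw $w$ uniformly among the words with pattern $(s_u)_u$. Then $w$ is valid. Let $D$ be uniform on $L_w$ and labeled by $c_w$, so the label of $(u,w_{-u})$ is $\ip\theta u$. We claim that every one-bit protocol with $n$ users satisfies
\begin{equation}
\label{eq:adv}
\E[\adv^2]\le(n+1)2^{-m/2}.
\end{equation}
This is trivial for $n>2^m-2$. Otherwise, fix all coins so that the protocol is deterministic. Let $\sigma_u(p)$ record the bit that a user with point $(u,p)$ would send after each history and with each label, together with the value at $(u,p)$ of the hypothesis produced by each transcript. This takes at most $3\cdot2^n$ bits, so we may regard $\sigma_u(p)$ as an element of $K$.

Given $\theta$ and $w$, the expectation of $\adv^2$ is a $[0,1]$-valued function of $\theta$ and $(\sigma_u(w_{-u}))_u$ alone. By Lemma~\ref{lem:color}, substituting $(\sigma'_u(s_u))_u$ changes its mean by at most $2^{-m}$. After the substitution we have a one-bit protocol for the view problem: the public coins choose $\sigma'$, and the messages and hypothesis values at $(u,s_u)$ are read from $\sigma'_u(s_u)$. Lemma~\ref{lem:view} now gives $\E[\adv^2]\le8\cdot2^{-m}+n2^{-m/2}$, which implies~\eqref{eq:adv}.

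A one-bit protocol that reaches error $1/4$ with probability $1/2$ has $\E[\adv^2]\ge1/8$. It therefore has at least $2^{m/2}/8-1$ users. Parts (a) and (b) of Lemma~\ref{lem:sim}, with $\beta=1/6$, complete the proof.
\end{proof}

\subsection{Fully Interactive Upper Bound for $\C_m$}
Our learner, \textsc{LineLearner}, uses public coins to produce $\poly(1/\alpha)$ sets, one of which nearly equals the line of the best concept. It then tries to decode $\theta$ inside each set. Let $\kappa=\alpha/17$ and $t=\lceil\log_{4/3}(200/\kappa)\rceil$.

\begin{enumerate}
\item Publicly draw independent uniform $\rho_1,\dots,\rho_t\in U$ and independent uniformly random Boolean functions $H_1,\dots,H_t$ on partial words. The \emph{$j$th key} of a point $(u,p)$ is $H_j$ applied to the restriction of $p$ to $\{u':\ip{\rho_j}{u'}\ne\ip{\rho_j}u\}$. For each $e\in\{0,1\}^{[t]\times\{0,1\}}$, let $Q_e$ be the set of points $(u,p)$ whose $j$th key equals $e(j,\ip{\rho_j}u)$ for every $j$.
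\item For each $e$ and $j$, run \textsc{Decode} on a new group of users, obtaining $\theta_{e,j}$. A user with point $(u,p)\in Q_e$ takes the share listed for $\rho_j$ in $\gamma_u(p)$. Other users have no share.
\item The \emph{candidates} are the zero function, the indicators $\one_{Q_e}$, and the functions
\[
h_{e,j}(u,p)=\one[(u,p)\in Q_e\text{ and }\ip{\theta_{e,j}}u=1].
\]
Estimate the error of each candidate by $\eps$-randomized response on a new group of users. Output the candidate with the least estimate.
\end{enumerate}

\begin{theorem}
\label{thm:ub}
For $0<\eps\le1$ and $0<\alpha\le1/2$, \textsc{LineLearner} is an $\eps$-locally private agnostic $(\alpha,1/20)$-learner for $\C_m$ with $m\cdot\poly(1/\alpha)/\eps^2$ users.
\end{theorem}
\begin{proof}
Each user takes part in one $\eps$-locally private subprotocol, which proves privacy. There are $O(t4^t)=\poly(1/\alpha)$ candidates and runs of \textsc{Decode}. Groups of $O(t/(\alpha\eps)^2)$ users make all estimates accurate to $\alpha/4$ with probability $0.99$. With Lemma~\ref{lem:decode}, this gives the sample complexity.

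Fix any distribution $D$ and a best concept $c_w$. Below, the mass of a set of points is its probability under $D$. It suffices to show that, with probability $0.97$, some candidate differs from $c_w$ on mass at most $\alpha/2$.

Define $e(j,b)$ as $H_j$ applied to the restriction of $w$ to $\{u':\ip{\rho_j}{u'}\ne b\}$. Then $L_w\subseteq Q_e$. If $(u,p)\notin L_w$, then $p$ and $w$ differ at some $u'\ne u$. With probability $1/2$ we have $\ip{\rho_j}{u'}\ne\ip{\rho_j}u$, and in that case the $j$th key is wrong with probability $1/2$. Hence $\Pr[(u,p)\in Q_e]\le(3/4)^t\le\kappa/200$. By Markov's inequality, $Q_e\setminus L_w$ has mass at most $\kappa/2$ with probability $0.99$.

Let $\lambda_u$ be the mass of $(u,w_{-u})$, let $\Lambda=\sum_u\lambda_u$, and let $\Delta=\Lambda-\max_u\lambda_u$.

\underline{Case 1}: $\Delta\le8\kappa$. Depending on the value of $c_w$ at the heaviest point of $L_w$, either $\one_{Q_e}$ or the zero function differs from $c_w$ on mass at most $8\kappa+\kappa/2=\alpha/2$.

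\underline{Case 2}: $\Delta>8\kappa$. A uniform $\rho$ splits $L_w$ into two sides according to $\ip\rho u$, with masses $\Lambda_0$ and $\Lambda_1$. Any two points are separated with probability $1/2$, so
\[
\Lambda\cdot\E\min(\Lambda_0,\Lambda_1)\ge\E[\Lambda_0\Lambda_1]=\tfrac14\Big(\Lambda^2-\sum_u\lambda_u^2\Big)\ge\tfrac14\Lambda\Delta.
\]
Since $\min(\Lambda_0,\Lambda_1)\le\Delta$ always holds, the minimum is at least $\Delta/8>\kappa$ with probability at least $1/7$. As $t\ge30$, some $\rho_j$ gives both sides mass at least $\kappa$ with probability $0.99$. Because $w$ is valid, the points on one side all hold the same Alice share for $\rho_j$, the points on the other side all hold the same Bob share, and these shares encode $\theta(w)$. Any other share comes from $Q_e\setminus L_w$. By Lemma~\ref{lem:decode}, $\theta_{e,j}=\theta(w)$ with probability $0.99$. Then $h_{e,j}$ differs from $c_w$ only on $Q_e\setminus L_w$.
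\end{proof}

For constant $\alpha$ and $\eps$, Theorems~\ref{thm:lb} and~\ref{thm:ub} separate $O(m)$ fully interactive users from $\Omega(2^{m/2})$ sequentially interactive users.

\section{Second Reduction: From Full to Sequential Interactivity}
\label{sec:red2}
By Section~\ref{sec:sep}, a sequential protocol with polynomially many users cannot always reproduce the behavior of a fully interactive protocol on $D$. We show that it can reproduce the behavior on a certain \emph{average} of distributions.

Fix a fully interactive $\eps$-locally private protocol $\A$ with $n$ users and $\eps\le1$. Let $P_D$ be its transcript distribution on data from $D$. For a reference distribution $Q$ and $i\in[n]$, define $R_{Q,i}(x)$ as follows: simulate $\A$ with datum $x$ for user $i$ and independent draws from $Q$ for everyone else, and output the transcript. A single user can do this alone. It is an $\eps$-randomizer, and $R_{Q,i}(Q)=P_Q$.

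\begin{lemma}
\label{lem:kl}
For all $D$ and $Q$, we have $\KL(P_Q\|P_D)\le\eps^2n$ and
\[
\KL(P_Q\|P_D)\le e^\eps\sum_{i=1}^n\KL\big(R_{Q,i}(D)\,\|\,P_Q\big).
\]
\end{lemma}
\begin{proof}
By privacy, all of these distributions have the same support. Let $r_i(\pi)$ be the ratio of the probabilities of $\pi$ under $R_{Q,i}(D)$ and $P_Q$. It lies in $[e^{-\eps},e^\eps]$ and has mean $1$ under $P_Q$. By~\eqref{eq:product}, $r_i(\pi)=\E_Dq_i(\pi,x)/\E_Qq_i(\pi,x)$, and hence $P_D(\pi)/P_Q(\pi)=\prod_ir_i(\pi)$. Therefore
\[
\KL(P_Q\|P_D)=\sum_i\E_{P_Q}[r_i-1-\ln r_i],\qquad
\KL(R_{Q,i}(D)\|P_Q)=\E_{P_Q}[r_i\ln r_i-r_i+1].
\]
On $[e^{-\eps},e^\eps]$ we have $r-1-\ln r\le e^\eps-1-\eps\le\eps^2$, which gives the first bound. The two integrands vanish at $r=1$ together with their first derivatives. Their second derivatives are $1/r^2$ and $1/r$, and $1/r^2\le e^\eps/r$. This gives the second bound.
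\end{proof}

Now let $D$ itself be random, with a known prior, and let $J$ be any random variable correlated with $D$. The protocol below never sees $J$. Its cost depends only on the information that $J$ carries about $D$.

\begin{theorem}
\label{thm:avg}
Let $(D,J)$ have finite support and let $N\ge1$. There is a sequentially interactive $\eps$-locally private protocol with at most $N$ users whose transcript $Y$ satisfies
\[
\E\ \TV\big(P_{\E[D\mid Y]},\,P_{\E[D\mid Y,J]}\big)\le\sqrt{\frac{e^\eps\,n\,I(D;J)}{2N}}.
\]
\end{theorem}
\begin{proof}
Define messages $Y_1,\dots,Y_N$ as follows. After $j$ messages, the analyst computes $Q_j=\E[D\mid Y_{\le j}]$ and picks a uniform $i\in[n]$. A new user applies $R_{Q_j,i}$, and $Y_{j+1}$ consists of $i$ and the result.

Let $D_j=\E[D\mid Y_{\le j},J]$. The new user's datum has distribution $Q_j$ given $Y_{\le j}$, and distribution $D_j$ given $(Y_{\le j},J)$. By Lemma~\ref{lem:kl},
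\[
I(J;Y_{j+1}\mid Y_{\le j})=\E\,\frac1n\sum_i\KL\big(R_{Q_j,i}(D_j)\,\|\,P_{Q_j}\big)\ge\frac{\E\,\KL(P_{Q_j}\|P_{D_j})}{e^\eps n}.
\]
Summed over $0\le j<N$, the left side equals $I(J;Y_{\le N})$. This is at most $I(J;D)$, because the messages are independent of $J$ given $D$. The protocol stops after a public, uniformly random number $j\in\{0,\dots,N-1\}$ of messages. Then $\E\,\KL(P_{Q_j}\|P_{D_j})\le e^\eps nI(D;J)/N$. The inequalities of Pinsker and Jensen finish the proof.
\end{proof}

\section{Equivalence for Optimization and Proper Learning}
\label{sec:proper}
\subsection{Optimization and Agnostic Learning}
Let $\mathcal O$ be any finite set and $f:\mathcal O\times\X\to[0,1]$ any loss function. Write $f_D(o)=\E_{x\sim D}f(o,x)$. Call $o$ \emph{$\alpha$-optimal for $D$} if $f_D(o)\le\min f_D+\alpha$. Proper agnostic learning is the case where $\mathcal O=\C$ and $f$ is the classification error.

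We apply Theorem~\ref{thm:avg} with $J$ equal to the answer of an imaginary run of $\A$. Privacy makes $I(D;J)$ small. Since risk is linear in the distribution, a solution that competes with $J$ on an average of distributions also competes with it on a typical one.

\begin{theorem}
\label{thm:opt}
Let $\eps\le1$ and $\alpha>0$. Suppose a fully interactive $\eps$-locally private protocol $\A$ with $n$ users finds an $\alpha$-optimal solution with probability at least $0.95$ for every $D$. Then a sequentially interactive $\eps$-locally private protocol with $O(n+\eps^2n^2)$ users finds a $21\alpha$-optimal solution with probability at least $2/3$ for every $D$.
\end{theorem}
\begin{proof}
First let $D$ be drawn from a finitely supported prior. Draw $\pi\sim P_D$. Let $J$ be the output of $\A$ on $\pi$ if that output is $\alpha$-optimal for $D$, and let $J=\bot$ otherwise. For any fixed $Q$, Lemma~\ref{lem:kl} gives $I(D;\pi)\le\E\,\KL(P_D\|P_Q)\le\eps^2n$. Since $J$ is determined by $\pi$ and one more bit, $I(D;J)\le\eps^2n+1$.

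Run the protocol of Theorem~\ref{thm:avg} with $N=\lceil50en(\eps^2n+1)\rceil$, so that its bound is at most $0.1$. The analyst then simulates $\A$ on synthetic data from $\E[D\mid Y]$ and returns its output $o$. Given $Y$, this output is independent of $(D,J)$.

Put $D'=\E[D\mid Y,J]$. We have $\Pr[J=\bot]\le0.05$. By the guarantee of $\A$ on $D'$ and Theorem~\ref{thm:avg}, $o$ fails to be $\alpha$-optimal for $D'$ with probability at most $0.05+0.1$. Condition on any $(Y,J,o)$ for which neither failure occurs. The conditional mean of $D$ is $D'$, so
\[
\E\big[f_D(o)-\min f_D\big]=\big(f_{D'}(o)-f_{D'}(J)\big)+\E\big[f_D(J)-\min f_D\big]\le2\alpha.
\]
The quantity inside the left expectation is nonnegative. By Markov's inequality, it exceeds $20\alpha$ with probability at most $0.1$. The protocol therefore finds a $20\alpha$-optimal solution with probability at least $0.7$. In what follows we use only the bound $0.69$.

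It remains to remove the prior. Take a finite set of distributions such that every $D$ is within distance $\min\{\alpha/2,\,0.01/N\}$ of a member. Sequentially interactive $\eps$-locally private protocols with at most $N$ users are closed under public mixing. By the minimax theorem, one of them succeeds with probability at least $0.68$ on every member. Passing from a member to a nearby $D$ costs at most $0.01$ in probability and $\alpha$ in excess risk.
\end{proof}

\subsection{Realizable Learning}
An average of realizable distributions need not be realizable. We handle this by taking $J$ from a more accurate learner.

\begin{theorem}
\label{thm:real}
Let $\eps\le1$. Let $\A$ be a fully interactive $\eps$-locally private realizable $(\alpha,1/20)$-learner for $\C$ with $n$ users, and put $\alpha'=\min\{\alpha,1/(100n)\}$. Suppose $\C$ has a proper fully interactive $\eps$-locally private realizable $(\alpha',1/20)$-learner $\A'$ with $n'$ users. Then $\C$ has a sequentially interactive $\eps$-locally private realizable $(21\alpha,1/3)$-learner with $O(n+\eps^2nn')$ users. It is proper if $\A$ is.
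\end{theorem}
\begin{proof}
Take a finitely supported prior on realizable distributions. Let $J$ be the output of a run of $\A'$ on $D$ if its error is at most $\alpha'$, and $\bot$ otherwise. As before, $I(D;J)\le\eps^2n'+1$. Apply Theorem~\ref{thm:avg} to $\A$ with $N=\lceil50en(\eps^2n'+1)\rceil$, and output the hypothesis $h$ that $\A$ produces on synthetic data from $\E[D\mid Y]$.

Suppose $J\ne\bot$ and let $D'=\E[D\mid Y,J]$. Then $\err_{D'}(J)\le\alpha'$. Since $J\in\C$, relabeling $D'$ by $J$ gives a realizable distribution within distance $\alpha'$ of $D'$. Hence $\A$, run on $D'$, has error at most $\alpha+\alpha'\le2\alpha$ on $D'$ except with probability $0.05+n\alpha'\le0.06$.

It follows that $\E[\err_D(h)\mid Y,J,h]=\err_{D'}(h)\le2\alpha$ except with probability $0.05+0.06+0.1$. By Markov's inequality, $\err_D(h)\le20\alpha$ with probability at least $0.69$. We remove the prior as in Theorem~\ref{thm:opt}, using a finite net of realizable distributions.
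\end{proof}

\begin{corollary}
\label{cor:proper}
Fix $0<\eps\le1$ and a family of classes $(\mathcal F_m)$. In either the realizable or the agnostic setting, the following are equivalent:
\begin{enumerate}
\item for all $m,\alpha$, $\mathcal F_m$ has a proper fully interactive $\eps$-locally private $(\alpha,1/3)$-learner with $\poly(m,1/\alpha)$ users;
\item the same holds with sequential interactivity;
\item for all $m,\alpha$, $\mathcal F_m$ has a proper SQ $(\alpha,1/3)$-learner with $\poly(m,1/\alpha)$ queries of tolerance $1/\poly(m,1/\alpha)$.
\end{enumerate}
\end{corollary}
\begin{proof}
In each model, the failure probability can be lowered to any constant by repeating the learner at accuracy $\alpha/2$ and keeping the output with the least estimated error. Lemma~\ref{lem:sim} then shows that 2 and 3 are equivalent, and 2 trivially implies 1. Theorems~\ref{thm:opt} and~\ref{thm:real} show that 1 implies 2. In the realizable case $1/\alpha'$ is polynomial, and so $n'$ is polynomial as well.
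\end{proof}

In the proof of Theorem~\ref{thm:real} one may instead take $J$ to be the target concept. This needs no proper learner and gives $O(n\log(2|\C|))$ users. A separating class such as $\C_m$ must therefore be doubly exponentially large. Together with the last paragraph of the proof of Lemma~\ref{lem:view}, it also shows that learning $d$-bit parities to error $1/100$ takes $\Omega(2^{d/2}/d)$ fully interactive users, in line with a conjecture of~\cite{JMR19}.

\section{Discussion and Open Problems}
SQ lower bounds for distribution-free optimization and proper learning apply, up to a polynomial, to all locally private protocols. SQ lower bounds for improper learning do not. We close with three questions.
\begin{enumerate}
\item Is there a combinatorial parameter that characterizes improper fully interactive learning up to a polynomial? By Theorem~\ref{thm:intro1}, it must sometimes be exponentially smaller than SQ complexity.
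\item Both the hidden layers problem and Lemma~\ref{lem:color} add exponentials to the length of our examples. What is the least length at which an exponential separation for learning can occur?
\item Theorem~\ref{thm:opt} squares the sample complexity. What is the best exponent that holds for all loss functions, with no dependence on any other parameter?
\end{enumerate}

\appendix
\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:sim}}
\label{app:sim}
\begin{proof}
For (a), fix a datum $x_0$. To simulate a randomizer $R$, the analyst draws $o\sim R(x_0)$. A new user with datum $x$ accepts it with probability $\Pr[R(x)=o]/(e^\eps\Pr[R(x_0)=o])$. This repeats until someone accepts. Each trial accepts with probability $e^{-\eps}$, and the accepted $o$ has distribution $R(D)$. The expected total number of users is at most $e^\eps n$, and Markov's inequality gives the claim.

For (b), answer each query $\phi$ with a new group of users. Each sends a bit with mean $\phi(x)$, through randomized response in the private case. Apply Hoeffding's inequality and a union bound.

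For (c), query the probability that the next user sends $1$, clip the answer to $[0,1]$, and flip a coin with that bias. Each step adds at most $\beta/n$ to the distance.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:color}}
\label{app:color}
\begin{proof}
Let $N=|U|$ and $G=\prod_u|\Gamma_u|$. Choose $\zeta>0$ such that $r=1/\zeta^2$ is an integer and $2N\zeta|K|^NG\le\eta$. These parameters do not depend on $\Sigma$. Expectations below are over uniform words or partial words.

\emph{Choosing the colorings.} A set $Z\subseteq\Sigma^{U\setminus\{u\}}$ is a \emph{cylinder intersection} if $\one_Z$ is a product, over $u'\ne u$, of Boolean functions that ignore coordinate $u'$. These sets are closed under intersection, and there are at most $2^{N|\Sigma|^{N-2}}$ of them. Color all points independently and uniformly. For fixed $u$, $Z$, and $c\in\Gamma_u$, Hoeffding's inequality shows that
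\begin{equation}
\label{eq:random}
\big|\E\big[\one_Z\cdot(\one[\gamma_u=c]-1/|\Gamma_u|)\big]\big|\le\zeta4^{-r}
\end{equation}
fails with probability at most $2\exp(-2\zeta^216^{-r}|\Sigma|^{N-1})$. For large $|\Sigma|$, a union bound gives colorings satisfying~\eqref{eq:random} for all $u,Z,c$. Fix them.

\emph{Regularizing the maps.} Let maps $\sigma_u$ be given. For $a\in K$ and $c\in\Gamma_u$, let $f_{u,a,c}=\one[\sigma_u=a,\ \gamma_u=c]$. For each $u$ we build a partition of $\Sigma^{U\setminus\{u\}}$, and we write $\bar f_{u,a,c}$ for the function obtained by averaging $f_{u,a,c}$ over each cell. Start with one cell. While some $a$, $c$, and cylinder intersection $Z$ satisfy
\[
\big|\E[(f_{u,a,c}-\bar f_{u,a,c})\one_Z]\big|>\zeta,
\]
refine the partition by $Z$. By Cauchy--Schwarz, this moves $\bar f_{u,a,c}$ by more than $\zeta$ in $L^2$. By Pythagoras, it raises $\sum_{a,c}\E[\bar f_{u,a,c}^2]$ by more than $\zeta^2$. This sum lies in $[0,1]$, so there are at most $r$ refinements.

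For all tuples $a\in K^U$ and $s\in\prod_u\Gamma_u$, we now have
\begin{equation}
\label{eq:count}
\Big|\E_w\prod_uf_{u,a_u,s_u}(w_{-u})-\E_w\prod_u\bar f_{u,a_u,s_u}(w_{-u})\Big|\le N\zeta.
\end{equation}
To see this, replace the factors one at a time. When replacing factor $u$, fix $w_u$. Each other factor $u'$ is then a $[0,1]$-valued function of $w_{-u}$ that ignores coordinate $u'$. Rounding these factors at independent uniform thresholds writes their product as an average of indicators of cylinder intersections. So each replacement costs at most $\zeta$.

\emph{Separating the colors from the cells.} Write $\bar f_{u,a,c}=g_{u,c}\,h_{u,a,c}$. Here $g_{u,c}$ is the probability of color $c$ within the cell, and $h_{u,a,c}$ is the probability that $\sigma_u=a$ given the cell and the color $c$. If the color is absent from the cell, choose any distribution on $K$ for the latter. There are at most $2^r$ cells, and the indicator of each is a signed sum of at most $2^r$ indicators of cylinder intersections. Hence~\eqref{eq:random} gives $\E\big|g_{u,c}-1/|\Gamma_u|\big|\le\zeta$. Replacing each $g_{u,s_u}$ by $1/|\Gamma_u|$ in~\eqref{eq:count} yields
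\begin{equation}
\label{eq:final}
\Big|\Pr_w\big[(\sigma_u(w_{-u}))_u=a,\ w\text{ has pattern }s\big]-\frac1G\,\E_w\prod_uh_{u,a_u,s_u}(w_{-u})\Big|\le2N\zeta.
\end{equation}

Define $\sigma'$ as follows. Draw a uniform word $w'$. Then, independently for each $u$ and $c$, let $\sigma'_u(c)$ take each value $b\in K$ with probability $h_{u,b,c}(w'_{-u})$. This does not involve $s$, and the expectation in~\eqref{eq:final} equals $\Pr[(\sigma'_u(s_u))_u=a]$.

Multiply~\eqref{eq:final} by $G$ and sum over $a$. The measure
\[
a\mapsto G\cdot\Pr_w\big[(\sigma_u(w_{-u}))_u=a,\ w\text{ has pattern }s\big]
\]
is then within $\eta$ in $\ell_1$ of the distribution of $(\sigma'_u(s_u))_u$. Its total mass is within $\eta<1$ of $1$, so the pattern $s$ occurs. Normalizing the measure moves it by at most another $\eta$ in $\ell_1$ and gives the distribution of $(\sigma_u(w_{-u}))_u$ conditioned on pattern $s$. The total variation distance is therefore at most $\eta$.
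\end{proof}

\end{document}
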